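# Minimizing convex quadratics with variable precision products: a sharp geometric-mean law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, which budgets of inexact matrix-vector products suffice to minimize convex quadratics of any dimension with spectrum in $[1/\kappa,1]$. The errors are adversarial and relative to the energy norm, and all other operations are exact. Suppose that $N_\ell$ products may have tolerance $\sin\theta_\ell$ or better. We prove that no algorithm, even a randomized one, reaches relative accuracy $\epsilon\le1/e$ unless the product of the numbers $1+N_\ell/\log(1/\epsilon)$, raised to the powers $(\theta_{\ell+1}-\theta_\ell)/\pi$, is at least of order $\sqrt\kappa$. An explicit algorithm shows that this condition is also sufficient, provided the finest tolerance is a small enough multiple of $\sqrt\epsilon$ and is available a large enough multiple of $\log(1/\epsilon)$ times. The constants depend only on the largest tolerance and on the sum of the square roots of the distinct tolerances. Consequently, if a product with tolerance $\omega$ has a nonincreasing price $\tau(\omega)\ge1$, a fixed accuracy can be reached at cost $O(\sqrt\kappa)$ if and only if $\int_0^1\log\tau(\omega)\,d\omega<\infty$.

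## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} q(x)=\tfrac12x^TAx-b^Tx, \tag{1.1}$$
where $A$ is symmetric with spectrum in $[1/\kappa,1]$. With $x_*=A^{-1}b$, the aim is to find $x$ such that
$$q(x)-q(x_*)\le\epsilon|q(x_*)|,\qquad\text{or equivalently}\qquad \|x-x_*\|_A^2\le\epsilon\|x_*\|_A^2. \tag{1.2}$$
The matrix is available only through inexact products. A product with a vector $p$ at tolerance $\omega$ returns
$$(A+E)p,\qquad\text{where}\qquad \|A^{-1/2}EA^{-1/2}\|_2\le\omega. \tag{1.3}$$

This setting is due to Gratton, Simon, Titley-Peloquin and Toint [1], who were motivated by hierarchies of models and by multi-precision hardware. They study conjugate gradients (CG), with directions $p_j$, recurred residuals $r_j$ and tolerances $\hat\omega_j$. They show that a small recurred residual implies (1.2) if the tolerances respect the inaccuracy budget
$$\sum_j\frac{\hat\omega_j}{1-\hat\omega_j}\,\frac{\|r_j\|_2^2}{\|p_j\|_A}\le\frac{\sqrt\epsilon}2\|b\|_{A^{-1}}. \tag{1.4}$$
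They then put a price on accuracy and measure the savings, for both discrete and continuous tolerances. We ask how large such savings can be for any algorithm. This requires finding the rate at which accurate products can be exchanged for inaccurate ones.

Most earlier work chooses tolerances for a given method, such as a Krylov method [2, 3], a nested Krylov method [4], the Chebyshev iteration [5] or a gradient method [6]. Paing and Jacot [7] obtain optimal costs for absolute gradient errors with steep power-law prices. For exact products, the worst-case complexity is of order $\sqrt\kappa\log(1/\epsilon)$ [8, 9].

The closest result is that of Vasin and Gasnikov [10], who treat gradients with a single Euclidean relative error level $\omega$. For fixed $\omega$, they prove that linear-span methods need order $\kappa^{\pi/(2\pi-2\arcsin\omega)}\log(1/\epsilon)$ steps on quadratics. The upper bounds they report are of order $(\sqrt\kappa+\omega^2\kappa)\log(1/\epsilon)$, and they leave sharpness open. Their argument uses polynomials in one perturbed matrix, so it does not cover methods that can also request more accurate information. We know of no published lower bound that accounts for several levels in (1.3).

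**Contributions.** Section 2 proves a lower bound for every algorithm and every budget, in terms of one quantity $G$ defined in (2.2). Section 3 gives an algorithm that matches it, under the two conditions on the finest level stated in the abstract. No logarithmic factor is lost. When the nonzero tolerances are powers of two, the constants are absolute, however many levels there are. Section 4 uses this uniformity in the number of levels to find optimal costs and prove the integral test. It also shows that (1.4) can be more expensive than necessary by a power of $\kappa$.

Several of our tools are borrowed. Encoding complex spectra by rotation blocks and discretizing with Carathéodory's theorem follows [10], and revealing a random rotation step by step is standard (see [9]). Interlacing poles and zeros are a classical way to imitate a fractional power [11]. The algorithm draws on filter banks [12] and on long-memory iterations such as Yarotsky's [13]. Its analysis is a frequency-weighted small-gain argument, as in [14, 15].

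**Notations.** We write $\|x\|_M=\|M^{1/2}x\|_2$ for positive definite $M$, and $e_i$ for the canonical basis vectors. Logarithms are natural. Throughout, $\kappa>1$, $0<\epsilon\le1/e$, and
$$T=\log(1/\epsilon)\ge1.$$
The relation $u\asymp v$ means that $u/v$ lies between two positive constants.

## 2 Analysis of arbitrary inexact algorithms

An algorithm receives $b$, $\kappa$ and $\epsilon$. It chooses the vector and the tolerance of each product adaptively, possibly at random, and its other computations are exact and free. The matrix $E$ may change from one product to the next and may depend on the whole past. The algorithm *solves* (1.1) if its output satisfies (1.2) with probability at least $1/2$, for every $n$, $A$ and $b$ and every admissible choice of errors.

We fix numbers $\omega_{\max}<1$ and $\sigma$, and consider precision levels
$$0\le\omega_0<\omega_1<\dots<\omega_L\le\omega_{\max},\qquad \omega_L>0,\qquad\sum_{\ell=0}^L\sqrt{\omega_\ell}\le\sigma. \tag{2.1}$$
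For instance, $\sigma=3$ covers any such family taken from $0,\frac12,\frac14,\frac18,\dots$

A *budget* is a list of integers $0\le N_0\le\dots\le N_L$. An algorithm respects it if, on every run and for every $\ell$, it uses at most $N_\ell$ products at the levels $0,\dots,\ell$ together. With $\theta_\ell=\arcsin\omega_\ell$ and $\theta_{L+1}=\pi$, we define
$$a_\ell=\frac{\theta_{\ell+1}-\theta_\ell}{\pi},\qquad G=\prod_{\ell=0}^L\Big(1+\frac{N_\ell}{T}\Big)^{a_\ell}. \tag{2.2}$$
The exponents sum to one when $\omega_0=0$, so $G$ is then a weighted geometric mean. Since $a_\ell\le\omega_{\ell+1}$ for $\ell<L$, and $x\log(1/x)\le\sqrt x$ on $(0,1]$, we have
$$\sum_{\ell\le L}a_\ell\log\frac1{a_\ell}\le1+\sigma,\qquad\sum_{\ell<L}a_\ell\log\frac1{\omega_{\ell+1}}\le\sigma. \tag{2.3}$$

The hard problems are built from rational functions that decay like a fractional power, have a controlled argument, and have sparse poles.

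**Lemma 2.1.** *Let $0<a<1$ and let $J$ be a positive integer. There are numbers $v_j>j^2$ such that*
$$R(s)=\prod_{j=1}^J\frac{1-s/v_j}{1-s/j^2}$$
*has the following properties for $\xi>0$. The argument of $R(i\xi)$ lies in $[0,a\pi/2]$, its modulus is nonincreasing in $\xi$, and $|R(i\xi)|\le(78/\xi)^a$ when $\xi\le J^2$.*

*Proof.* Let $I_j=[j^2,(j+1)^2]$, which has mass $h_j=2\log(1+1/j)$ under the measure $du/u$. Define $v_j\in I_j$ by $\log(v_j/j^2)=ah_je^{-h_j}$. Then
$$\arg R(i\xi)=\sum_j\int_{j^2}^{v_j}\frac{\xi u}{\xi^2+u^2}\frac{du}u,\qquad-\log|R(i\xi)|=\sum_j\int_{j^2}^{v_j}\frac{\xi^2}{\xi^2+u^2}\frac{du}u.$$
The function $\xi u/(\xi^2+u^2)$ varies by a factor of at most $e^{h_j}$ on $I_j$. Each term of the first sum is therefore at most $a$ times the corresponding integral over $I_j$. The integral over $(0,\infty)$ is $\pi/2$, which gives the first claim.

The function $k(u)=\xi^2/(\xi^2+u^2)\le1$ increases with $\xi$, which gives the second claim. It decreases with $u$, so
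$$\int_{j^2}^{v_j}k\,\frac{du}u\ge ae^{-h_j}\int_{I_j}k\,\frac{du}u\ge a\int_{I_j}k\,\frac{du}u-ah_j^2.$$
Now $\sum_jh_j^2\le\sum_j4/(j(j+1))\le4$. For $\xi\le J^2$,
$$\sum_j\int_{I_j}k\,\frac{du}u=\frac12\log\frac{1+\xi^2}{1+\xi^2/(J+1)^4}\ge\log\frac\xi{\sqrt2}.$$
The last claim follows because $\sqrt2e^4<78$. ∎

Let $\mathcal P$ be the real span of the monomials $z_0^{n_0}\cdots z_L^{n_L}$ with $n_0+\dots+n_\ell\le N_\ell$ for every $\ell$. The variable $z_\ell$ will stand for an eigenvalue as seen at level $\ell$. We place all these variables on one rational curve, chosen so that the less accurate variables have fewer poles in the right half-plane.

**Lemma 2.2.** *Suppose that $\omega_0=0$ and $G\le e^{-\sigma}\sqrt{\kappa-1}/200$. There are points $z^{(1)},\dots,z^{(d)}\in\mathbb C^{L+1}$, each satisfying*
$$z_0\in[1/\kappa,1],\qquad|z_\ell-z_0|\le\omega_\ell z_0\quad(0\le\ell\le L), \tag{2.4}$$
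*and positive weights $\nu_m$ summing to one, such that*
$$\sum_{m=1}^d\nu_m\big|1-z_0^{(m)}P(z^{(m)})\big|^2\ge\epsilon^{7/8}\qquad\text{for all }P\in\mathcal P. \tag{2.5}$$

*Proof.* Put $t_k=(N_k+T)/a_k$ and $X=\prod_{k\le L}t_k^{a_k}$. By (2.3), $X\le e^{1+\sigma}TG$, and hence
$$\bar s:=\frac{9X}{\sqrt{\kappa-1}}\le\frac T8\le\frac18\min_kt_k. \tag{2.6}$$
Choose $J$ with $J^2\ge t_L/t_k$ for all $k$. For $k<L$, let $R_k(s)$ be the function of Lemma 2.1 with $a=a_k$, evaluated at $s/t_k$. Let $R_L(s)=1/(1-s/t_L)$, and define
$$Z_\ell(s)=-s^2\cos\theta_\ell\prod_{k<\ell}R_k(-s)^2\prod_{k\ge\ell}R_k(s)R_k(-s),\qquad z_\ell(s)=\frac1\kappa\Big(1+\frac{Z_\ell(s)}{\bar s^2}\Big).$$
These rational functions are finite on the imaginary axis and at infinity.

We first check (2.4) on that axis. By conjugation, it suffices to take $s=i\xi$ with $\xi>0$. Then $Z_0=\xi^2\prod_k|R_k(i\xi)|^2$. For $\xi\le t_L$, Lemma 2.1 and $1-a_L<1/2$ give
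$$\sqrt{Z_0}\le78^{1-a_L}\,\xi^{a_L}\prod_{k<L}t_k^{a_k}\le9X.$$
The bound $9X$ also holds for $\xi>t_L$, since $\xi|R_L(i\xi)|\le t_L$ and the other moduli are nonincreasing. Thus $z_0\in[1/\kappa,1]$.

Moreover, $Z_\ell=Z_0\cos\theta_\ell\,e^{i\varphi}$ with $|\varphi|\le\pi\sum_{k<\ell}a_k=\theta_\ell$, and
$$|\cos\theta_\ell\,e^{i\varphi}-1|^2=1+\cos^2\theta_\ell-2\cos\theta_\ell\cos\varphi\le\omega_\ell^2.$$
This proves (2.4), which extends to $s=0$ and $s=\infty$ by continuity.

For real $s\in[0,\bar s]$, each $R_k(s)R_k(-s)$ is finite and at least one, so $Z_0(s)\le-s^2$. Hence $z_0(s_*)=0$ for some $s_*\in(0,\bar s]$. Now define
$$B_k(s)=\prod_{j=1}^J\frac{t_kj^2-s}{t_kj^2+s},\qquad B=\prod_{k=0}^LB_k^{N_k+1}.$$
The function $B_kR_k$ has no pole in the right half-plane, and the factor $R_k(s)$ occurs in $Z_\ell$ only when $\ell\le k$. By the definition of $\mathcal P$, the function $B\,(1-z_0P(z))$ is therefore analytic and bounded in that half-plane. Its value at $s_*$ is $B(s_*)$, and $|B|=1$ on the axis. If $\nu$ is the Poisson measure of $s_*$, the Poisson formula and the Cauchy–Schwarz inequality give
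$$\int|1-z_0P(z)|^2\,d\nu\ge B(s_*)^2.$$
Using (2.6), $(N_k+1)/t_k\le a_k$, and $\log\frac{1+x}{1-x}\le2.04x$ for $0\le x\le1/8$, we find
$$-\log B(s_*)^2\le4.08\,\frac{\pi^2}6\,\bar s\sum_k\frac{N_k+1}{t_k}\le7\bar s\le\frac{7T}8.$$

Finally, the functions $|1-z_0P(z)|^2$ lie in a finite-dimensional space of continuous functions on the compactified axis. By Carathéodory's theorem, a finitely supported probability measure has the same integrals as $\nu$ on this space. This gives (2.5). ∎

We now pass from polynomials to arbitrary algorithms.

**Theorem 2.3.** *If an algorithm solves (1.1) and respects the budget, then*
$$G>\frac{e^{-\sigma}}{200}\sqrt{\kappa-1}. \tag{2.7}$$

*Proof.* Adding an exact level with budget zero changes neither $G$ nor $\sigma$, so we may assume $\omega_0=0$. Suppose that (2.7) fails, and take the points and weights of Lemma 2.2.

Identify $\mathbb R^n$ with the direct sum of $d$ copies of $\mathbb C^M$, where $M$ is large. Let $D_\ell$ multiply the $m$-th block by $z_\ell^{(m)}$, and let the $m$-th block of $b$ be $(\nu_mz_0^{(m)})^{1/2}e_1$. Draw $U$ uniformly among the orthogonal matrices that fix $b$. We set $A=U^TD_0U$ and answer a product at level $\ell$ with $U^TD_\ell Up$. The matrix and the answers are admissible by (2.4), and $\|x_*\|_A=1$.

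Fix the random choices of the algorithm, and generate $U$ as the run proceeds. At each stage $U$ is known on a subspace $V$, initially the span of $b$. Conditionally on the past, it is a uniformly random isometry from $V^\perp$ onto $(UV)^\perp$. Let $g_1,\dots,g_{N_L+1}$ be independent standard Gaussian vectors. The $i$-th query $p$, at level $\ell$, is handled in two steps.

- If $p\notin V$, we map the unit vector along its component in $V^\perp$ to the normalized projection of $g_i$ on $(UV)^\perp$, and enlarge $V$.
- The vector $D_\ell Up$ is now known. We sample its preimage under $U$ from the conditional distribution, and add that preimage to $V$.

The output $x$ is treated as a last query, with the first step only.

Let $\mathcal S_m\subset\mathbb C^M$ be the complex span of the $m$-th blocks of all the $g_i$, and let $\mathcal S=\bigoplus_m\mathcal S_m$. Both $\mathcal S$ and $\mathcal S^\perp$ are invariant under every $D_\ell$. The first step adds to $UV$ a vector of $UV+\mathcal S$, and the second adds a vector of $D_\ell UV$. By induction, every vector of $UV$ belongs to $P(D_0,\dots,D_L)b+\mathcal S$ for a real polynomial $P$ whose degree in $z_\ell$ is at most the number of products made at level $\ell$.

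In particular, this holds for $Ux$ with some $P\in\mathcal P$. Projecting $Ux-D_0^{-1}b$ on $\mathcal S^\perp$ and using (2.5) gives
$$\|x-x_*\|_A^2\ge\sum_m\nu_m\big|1-z_0^{(m)}P(z^{(m)})\big|^2\operatorname{dist}(e_1,\mathcal S_m)^2\ge\epsilon^{7/8}\min_m\operatorname{dist}(e_1,\mathcal S_m)^2.$$
By unitary invariance, the expectation of $1-\operatorname{dist}(e_1,\mathcal S_m)^2$ is $(N_L+1)/M$. Since $d$ does not depend on $M$, the minimum tends to one in probability as $M\to\infty$. As $\epsilon^{7/8}>\epsilon$, the probability of (1.2) tends to zero. For large $M$, some fixed $U$ therefore makes the success probability smaller than $1/2$, a contradiction. ∎

Three comments help to interpret this result.

1. The hard problem uses one fixed nonsymmetric error matrix per level. The theorem also holds if $E$ must be symmetric but may depend on the query, because a scaled reflection maps $A^{1/2}p$ to $A^{-1/2}Ep$.

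2. With the two levels $0$ and $1/2$, and with $N_0\ge T$, condition (2.7) says that $N_0^{1/6}N_1^{5/6}$ is at least of order $T\sqrt{\kappa-1}$. Making only one product in $m$ exact thus multiplies the lower bound on the total by $m^{1/6}$.

3. List the $N=N_L$ tolerances of a fully used budget in increasing order, $\omega^{(1)}\le\dots\le\omega^{(N)}$. Telescoping gives $\log G=\sum_j(1-\pi^{-1}\arcsin\omega^{(j)})\log\frac{T+j}{T+j-1}$, so that
$$G\asymp\Big(1+\frac NT\Big)\exp\Big(-\frac1\pi\sum_{j=1}^N\frac{\arcsin\omega^{(j)}}{T+j}\Big). \tag{2.8}$$
The sum in the exponent is the algorithm-independent counterpart of (1.4).

## 3 A matching inexact algorithm

The algorithm splits the sequence of its iterates into frequency bands. Slowly varying bands are multiplied by $A$ rarely and accurately, and rapidly varying bands often and crudely. The recurrence then supplies, at each frequency, just enough damping to absorb the error made there.

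In this section, $C$ denotes a constant that depends only on $\sigma$ and $\omega_{\max}$ and may change from line to line. We put $\bar\omega=(1+\omega_{\max})/2$ and $\bar\theta=\arcsin\bar\omega$. We fix $\gamma\in(0,1/4]$ and $\eta\in(0,1/6]$, depending only on $\sigma$ and $\omega_{\max}$, such that
$$\frac{\omega_{\max}}{\cos\pi\gamma}+6\eta\sigma\le\bar\omega. \tag{3.1}$$

For a sequence $u=(u_k)_{k\in\mathbb Z}$ of vectors, let $\hat u(\zeta)=\sum_ku_k\zeta^k$. Multiplication by $\zeta$ is a delay of one step. The variable $s=(1-\zeta)/(1+\zeta)$ maps the unit disc onto the right half-plane. On the circle we write $s=i\xi$, and normalized arc length becomes $d\mu=d\xi/(\pi(1+\xi^2))$. For an even weight $w(\xi)\ge0$, which we specify only for $\xi>0$, put
$$[u]_w^2=\int w\,\|\hat u\|_2^2\,d\mu.$$
Thus $[u]_1$ is the $\ell_2$ norm.

A *filter* is a bounded analytic function on the half-plane that is real for real $s$. It acts by convolution with its Taylor coefficients in $\zeta$. This action is bounded on $\ell_2$ and *causal*: the output at time $k$ depends only on inputs up to time $k$.

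### 3.1 Distributing the budget over frequencies

Assume that $N_0\ge8(1+\sigma)T$. We define a cycle length $K$ and, for $\ell<L$, sampling periods $m_\ell$ and cut-off frequencies $\xi_\ell$ by
$$K=\Big\lfloor\frac{N_L}{4(1+\sigma)T}\Big\rfloor,\qquad m_\ell=\Big\lceil\frac{N_L}{\omega_{\ell+1}N_\ell}\Big\rceil,\qquad\xi_\ell=\frac{(\eta\,\omega_{\ell+1})^{1/\gamma}}{m_\ell}.$$
Then $0<\xi_0<\dots<\xi_{L-1}<1$, and
$$K\ge\frac{N_L}{CT},\qquad K\xi_\ell\ge\omega_{\ell+1}^{1+1/\gamma}\,\frac{N_\ell}{CT}\quad(\ell<L). \tag{3.2}$$
We also set $m_L=1$, $\xi_{-1}=0$ and $\xi_L=\infty$.

Let $H_\ell(s)=1/(1+(s/\xi_\ell)^{2\gamma})$ for $0\le\ell<L$, with $H_{-1}=0$ and $H_L=1$. Then
$$H_\ell-H_{\ell-1}=\big(1-(\xi_{\ell-1}/\xi_\ell)^{2\gamma}\big)\,H_\ell\,(1-H_{\ell-1}).$$
The last two factors do not vanish in the open half-plane. Their arguments have opposite signs and size at most $\pi\gamma$. Hence $F_\ell=(H_\ell-H_{\ell-1})^{1/2}$ is a filter with $|\arg F_\ell^2|\le\pi\gamma$. Using also $|1+w|\ge\max(1,|w|)$ for $\operatorname{Re}w\ge0$, we obtain on the axis
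$$\sum_\ell F_\ell^2=1,\qquad\sum_\ell|F_\ell|^2\le\frac1{\cos\pi\gamma},\qquad|F_\ell|^2\le\min\Big\{1,\frac{\xi_\ell}\xi,\frac\xi{\xi_{\ell-1}}\Big\}^{2\gamma}. \tag{3.3}$$

Let $\Pi_\ell$ replace a sequence by its average on each block $\{jm_\ell,\dots,(j+1)m_\ell-1\}$. This is an orthogonal projector. The operator $Q_\ell=\zeta^{m_\ell-1}\Pi_\ell$ is causal: it computes each average when its block ends and holds it for $m_\ell$ steps.

Given a sequence $p$ that vanishes for $k<0$, we approximate $Ap$ by
$$c=\sum_{\ell=0}^LF_\ell\,\tilde A_\ell\,Q_\ell F_\ell\,p. \tag{3.4}$$
Here $\tilde A_\ell$ applies one product at level $\ell$ to each new average, and reuses the result while that average is held. Computing $c_0,\dots,c_{K-1}$ takes at most $K/m_\ell$ products at level $\ell$.

Fix the error matrices that occur in a run, and set all unused ones to zero. With $y=A^{1/2}p$, (3.4) becomes
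$$A^{-1/2}c=y+\Delta y,\qquad\Delta=\sum_\ell F_\ell(\mathcal E_\ell Q_\ell+Q_\ell-I)F_\ell, \tag{3.5}$$
where $\mathcal E_\ell$ multiplies each term by a matrix of norm at most $\omega_\ell$. The operator $\Delta$ is linear, bounded and causal.

To describe its size, let $\omega(\xi)=\omega_\ell$ for $\xi_{\ell-1}\le\xi<\xi_\ell$, and put
$$\beta(t)=\min(t,1/t)^\gamma,\qquad\phi(\xi)=\sum_{\ell<L}\omega_{\ell+1}\beta(\xi/\xi_\ell),\qquad W(\xi)=\min\{\bar\omega,\ \omega(\xi)+2\phi(\xi)\}.$$

**Lemma 3.1.** *For every $y\in\ell_2$, we have $[\Delta y]_{1/W}\le[y]_W$.*

*Proof.* Let $\ell<L$, $m=m_\ell$ and $d_\ell(\xi)=\min(1,m\xi)$. On the circle, $|\zeta^j-1|\le2d_\ell$ for $0\le j\le m$. Writing the variance of each block in terms of pairwise differences gives
$$[(I-\Pi_\ell)u]_1^2\le\frac1m\sum_{j=1}^{m-1}[(\zeta^j-1)u]_1^2\le4[u]_{d_\ell}^2.$$
Now $Q_\ell-I=(\zeta^{m-1}-1)-\zeta^{m-1}(I-\Pi_\ell)$. Since $I-\Pi_\ell$ is an orthogonal projector and delays preserve weighted norms,
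$$|\langle v,(Q_\ell-I)u\rangle|\le6[v]_{d_\ell}[u]_{d_\ell}.$$
We also have $Q_L=I$ and $\|\mathcal E_\ell Q_\ell\|\le\omega_\ell$. Summing over $\ell$ with the Cauchy–Schwarz inequality yields $|\langle v,\Delta y\rangle|\le[v]_{W_0}[y]_{W_0}$, where
$$W_0=\sum_{\ell\le L}\omega_\ell|F_\ell|^2+6\sum_{\ell<L}d_\ell|F_\ell|^2.$$

We have $d_\ell\le(m_\ell\xi)^\gamma=\eta\,\omega_{\ell+1}(\xi/\xi_\ell)^\gamma$. By (3.3), the second term of $W_0$ is thus at most $6\eta\phi\le\min(\phi,6\eta\sigma)$.

The first term is at most $\omega_{\max}/\cos\pi\gamma$. It is also at most $\omega(\xi)+\phi(\xi)$. Indeed, if $\xi_{k-1}\le\xi<\xi_k$, its $\ell$-th summand is bounded by $\omega_{\ell+1}\beta(\xi/\xi_\ell)$ for $\ell<k$, by $\omega_k$ for $\ell=k$, and by $\omega_\ell\beta(\xi/\xi_{\ell-1})$ for $\ell>k$.

With (3.1), these bounds give $W_0\le W$. Taking $\hat v=\widehat{\Delta y}/(W+t)$ and letting $t\downarrow0$ completes the proof. ∎

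### 3.2 A recurrence adapted to the errors

Put $\theta(\xi)=\arcsin\omega(\xi)$ and $C_1=2/\cos\bar\theta$, so that
$$\arcsin W\le\min\{\bar\theta,\ \theta+C_1\phi\}. \tag{3.6}$$
With $C_2=8(C_1+3)$, define
$$\chi(t)=\phi(t)+\beta(t)+\beta(Kt),\qquad\vartheta(t)=\min\{\pi,\ \theta(t)\mathbf 1_{t<1}+C_2\chi(t)\},$$
$$g(s)=\frac2\pi\int_0^\infty\frac{\vartheta(t)}{t+s}\,dt,\qquad\Psi=\frac{(1-\zeta)^2}\zeta\,e^{g}=\frac{4s^2}{1-s^2}\,e^{g(s)}.$$
The function $\Psi$ will be the symbol of the recurrence. Its stability margin is
$$\delta(\xi)=\tfrac12(1-\bar\omega)\beta(K\xi).$$

**Lemma 3.2.** *Let $a=\sum_\ell a_\ell=1-\theta_0/\pi$. For $\xi>0$,*
$$|\Psi(i\xi)|\le C\,(K\xi)^{2a}/G^2. \tag{3.7}$$
*For each $\lambda\in(0,1]$, the function $S_\lambda=\lambda/(\lambda+\Psi)$ is a filter that vanishes at $\zeta=0$, and*
$$|S_\lambda(i\xi)|\le\frac1{W(\xi)+\delta(\xi)},\qquad\sup_{\xi>0}W(\xi)|S_\lambda(i\xi)|<1. \tag{3.8}$$

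*Proof.* We have $\int_0^\infty\chi\,dt/t\le2(\sigma+2)/\gamma$, and $|t+s|\ge\max(t,|s|)$ on the closed half-plane. Writing $\theta(t)=\theta_0+\pi\sum_{\ell<L}a_\ell\mathbf 1_{t\ge\xi_\ell}$, we deduce that
$$|g(s)|\le\frac{2\theta_0}\pi\log\max(1,1/|s|)+2\sum_{\ell<L}a_\ell\log\frac1{\xi_\ell}+C.$$
Hence $\Psi(s)\to0$ as $s\to0$, and
$$|\Psi(i\xi)|\le C(K\xi)^{2a}\Big(K^{a_L}\prod_{\ell<L}(K\xi_\ell)^{a_\ell}\Big)^{-2}.$$
The expression in the large parentheses is at least $G/C$, by (3.2), (2.3) and $N_\ell\ge T$. This proves (3.7). Dominated convergence also shows that $g$ is continuous on the closed half-plane away from zero, and that $\Psi(s)\to-4$ as $s\to\infty$.

We turn to (3.8). If $\xi\ge1$, then $\operatorname{Re}g\ge0$ gives $|\Psi|\ge2$, so $|1+\Psi/\lambda|\ge1\ge W+\delta$.

Now let $\xi<1$. Then $-\Psi(i\xi)$ is a positive multiple of $e^{-i\varphi}$, where $\varphi\in[0,\pi]$ is the mean of $\vartheta$ under the probability measure
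$$\frac2\pi\,\frac{\xi\,dt}{t^2+\xi^2}\qquad(t>0).$$
This measure gives mass at most $x$ to each of $(0,x\xi)$ and $(\xi/x,\infty)$. The mean of $\theta(t)\mathbf 1_{t<1}$ is therefore at least
$$\theta(\xi)-\sum_{\ell\ge0:\ \xi_\ell\le\xi}\theta_{\ell+1}\frac{\xi_\ell}\xi-\frac\pi2\xi\ \ge\ \theta(\xi)-\frac\pi2\chi(\xi).$$
The measure also gives mass more than $1/2$ to $[\xi/3,3\xi]$, where $\chi(t)\ge\chi(\xi)/2$. If $C_2\chi(\xi)\ge2\pi$, then $\vartheta=\pi$ on this interval, and $\varphi\ge\pi/2$. Otherwise, the nonnegative function $\vartheta-\theta\mathbf 1_{t<1}$ is at least $C_2\chi(\xi)/4$ there, and $\varphi\ge\theta(\xi)+(C_1+1)\chi(\xi)$. In both cases, (3.6) gives
$$\min(\varphi,\pi/2)\ge\arcsin W+\min\{\pi/2-\bar\theta,\ \chi\}\ge\arcsin W+u,$$
where $u=\frac12(\pi/2-\bar\theta)\beta(K\xi)$. The distance from $1$ to the ray through $e^{-i\varphi}$ is $\sin\min(\varphi,\pi/2)$. By concavity of the sine,
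$$|1+\Psi/\lambda|\ge\sin\min(\varphi,\pi/2)\ge W+u\,\frac{1-\bar\omega}{\pi/2-\bar\theta}=W+\delta.$$
This is the first part of (3.8). The second follows from it on compact subintervals of $(0,\infty)$. At the two ends it follows from $W\le\bar\omega$, since $S_\lambda\to1$ at zero and $|S_\lambda|\le1$ for $\xi\ge1$.

It remains to exclude poles. A pole of $S_\lambda$ in the open half-plane would satisfy
$$4e^{g(s)}+\lambda(s^{-2}-1)=0.$$
For real $s$, the left side is positive. For $\operatorname{Im}s>0$, the bounds $0\le\vartheta\le\pi$ give $0\le-\operatorname{Im}g\le2\arg s<\pi$. Since $\operatorname{Im}s^{-2}<0$, the left side then has negative imaginary part. The case $\operatorname{Im}s<0$ follows by conjugation.

Thus $S_\lambda$ is analytic. It is continuous up to the boundary, including at $0$ and $\infty$, and hence bounded. It vanishes at $\zeta=0$, where $\Psi$ has a pole. ∎

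### 3.3 Resulting algorithm

Let $\psi_0,\psi_1,\dots$ be the Taylor coefficients of $e^{-g}$ in the variable $\zeta$. They are real and do not depend on $A$ or $b$.

> **Algorithm 1.** Set $x=0$ and repeat the following cycle $\lceil T\rceil$ times.
>
> 1. Compute $\tilde b=b-(A+E)x$ with one product at level $0$. Set $p_k=0$ for $k\le0$.
> 2. For $k=0,\dots,K-2$, compute $c_k$ by (3.4) and set
> $$p_{k+1}=2p_k-p_{k-1}+\sum_{j=0}^k\psi_j(\tilde b-c_{k-j}).$$
> 3. Replace $x$ by $x+\bar p$, where $\bar p=\frac1K\sum_{k=0}^{K-1}p_k$.

We first analyze one cycle.

**Lemma 3.3.** *For all admissible errors, $\|\bar p-A^{-1}\tilde b\|_A\le\rho\,\|\tilde b\|_{A^{-1}}$, where*
$$\rho=C\Big[(\sqrt\kappa/G)^{1/2}+\omega_0+(T/N_0)^{\gamma/4}\Big].$$

*Proof.* By linearity, we may assume that $y_*=A^{-1/2}\tilde b$ has norm one. Let $f_k=1$ for $0\le k<K$ and $f_k=0$ otherwise. Continue the recurrence indefinitely, with $f_{k-j}\tilde b$ in place of $\tilde b$ and with exact products. This does not change $\bar p$.

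As power series, $\Psi\hat p=\hat f\tilde b-\hat c$. With $y=A^{1/2}p$ and $S=A(A+\Psi I)^{-1}$, (3.5) turns this into
$$y=S(fy_*-e),\qquad e=\Delta y. \tag{3.9}$$
Because $S$ vanishes at $\zeta=0$, these equations have a unique solution supported on $k\ge0$. Because $A$ is symmetric, (3.8) holds for $\|S\|_2$.

Consider the sequences supported on $k\ge0$ with finite norm $[\,\cdot\,]_{1/W}$. They form a complete space contained in $\ell_2$. By Lemma 3.1 and (3.8), the map $e\mapsto\Delta S(fy_*-e)$ is a contraction of this space. Its fixed point gives the solution of (3.9), so $[e]_{1/W}$ is finite and $y\in\ell_2$.

By (3.8) and the Cauchy–Schwarz inequality, at almost every frequency,
$$W\|\hat y\|_2^2\le\frac{W(|\hat f|+\|\hat e\|_2)^2}{(W+\delta)^2}\le\frac{W|\hat f|^2}{\delta(W+\delta)}+\frac{\|\hat e\|_2^2}{W+\delta}.$$
Integrating and using $[e]_{1/W}\le[y]_W$, we obtain
$$\int\frac{\delta\,\|\hat e\|_2^2}{W(W+\delta)}\,d\mu\le\int\frac{W|\hat f|^2}{\delta(W+\delta)}\,d\mu.$$
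A second use of the Cauchy–Schwarz inequality then gives
$$\int\frac{|\hat f|\,\|\hat e\|_2}{W+\delta}\,d\mu\le\int\frac{W}{\delta^2}|\hat f|^2\,d\mu.$$
By Parseval's identity and (3.9),
$$A^{1/2}\bar p-y_*=-\frac1K\int\overline{\hat f}\,\big[(I-S)\hat fy_*+S\hat e\big]\,d\mu.$$
Therefore
$$\|\bar p-A^{-1}\tilde b\|_A\le\frac1K\int|\hat f|^2\Big(\|I-S\|_2+\frac W{\delta^2}\Big)d\mu. \tag{3.10}$$

To estimate this integral, put $t=K|\xi|$ and $\bar t=\max(t,1/t)$, so that $1/\delta\le C\bar t^{\,\gamma}$. Since $1-S_\lambda=S_\lambda\Psi/\lambda$, (3.7) and (3.8) give
$$\|I-S\|_2\le\frac{\min(2,\kappa|\Psi|)}\delta\le\frac{2(\kappa|\Psi|)^{1/4}}\delta\le C(\sqrt\kappa/G)^{1/2}\,\bar t^{\,3/4}.$$
The definition of $W$ gives
$$W\le\omega_0+3\sum_{\ell<L}\omega_{\ell+1}\min\{1,(|\xi|/\xi_\ell)^\gamma\}\le\bar t^{\,\gamma}\Big(\omega_0+3\sum_{\ell<L}\omega_{\ell+1}(K\xi_\ell)^{-\gamma/4}\Big).$$
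By (3.2), and because $1-(1+\gamma)/4\ge1/2$, the last sum is at most $C\sigma(T/N_0)^{\gamma/4}$. Hence
$$W/\delta^2\le C\big[\omega_0+(T/N_0)^{\gamma/4}\big]\,\bar t^{\,3/4}.$$

Finally, $|\hat f|^2\le\min\{K^2,(1+\xi^2)/\xi^2\}$. On each half of the axis we thus have $K^{-1}|\hat f|^2d\mu\le\min(1,t^{-2})\,dt$. Since $\int_0^\infty\min(1,t^{-2})\,\bar t^{\,3/4}dt=8$, the result follows from (3.10). ∎

The converse of Theorem 2.3 now follows by iterative refinement.

**Theorem 3.4.** *There is a constant $C_0$, depending only on $\sigma$ and $\omega_{\max}$, with the following property. If*
$$G\ge C_0\sqrt\kappa,\qquad N_0\ge C_0T,\qquad\omega_0\le\sqrt\epsilon/C_0, \tag{3.11}$$
*then Algorithm 1 respects the budget, and its output satisfies (1.2) for all admissible errors.*

*Proof.* Take $C_0\ge\max\{20,8(1+\sigma)\}$ large enough that $\rho\le1/4$ in Lemma 3.3.

There are at most $2T$ cycles. At the levels $0,\dots,\ell$, each cycle uses at most
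$$1+\sum_{k\le\ell}\frac K{m_k}\le1+(1+\sigma)K\frac{N_\ell}{N_L}\le1+\frac{N_\ell}{4T}$$
products. The total is at most $2T+N_\ell/2\le N_\ell$.

Normalize $\|x_*\|_A=1$, and let $d$ and $d_+$ be the values of $\|x-x_*\|_A$ before and after a cycle. Step 1 gives $\|A^{-1}\tilde b-(x_*-x)\|_A\le\omega_0(1+d)$. Consequently,
$$d_+\le\rho d+(1+\rho)\omega_0(1+d)\le0.35\,d+0.1\sqrt\epsilon.$$
Since $0.35<1/e$, the final error is at most $\epsilon+0.16\sqrt\epsilon\le\sqrt\epsilon$. ∎

The last two conditions in (3.11) are mild.

1. The second can be met by adding $\lceil C_0T\rceil$ products at the finest level. This changes $G$ by a bounded factor.

2. The third is necessary, up to its constant, for deterministic algorithms when $\kappa\ge(1+\omega_0)/(1-\omega_0)$. If every product returns $(1-\omega_0)p$, then $A$ may be $I$ or $\frac{1-\omega_0}{1+\omega_0}I$. For $b\ne0$ and $\omega_0>\sqrt\epsilon$, no $x$ satisfies (1.2) for both.

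As an example, take the levels $0$ and $\omega$, with $\omega\in(0,1)$ fixed and $N_0=\lceil C_0T\rceil$. For large $\kappa$, the two theorems show that the least sufficient $N_1$ is of order $T\kappa^{\pi/(2\pi-2\arcsin\omega)}$. The exponent found in [10] is thus attained in the present model, at one end of the trade-off.

## 4 Optimal costs

We now charge for each product and minimize the worst-case total charge. The *optimal cost* is the infimum of this charge over all algorithms that solve (1.1).

### 4.1 Discrete precision levels

Let the levels (2.1) have prices $\tau_0\ge\dots\ge\tau_L>0$, and define
$$\mathcal G(Y)=\prod_{\ell=0}^L\Big(1+\frac Y{T\tau_\ell}\Big)^{a_\ell}.$$

**Lemma 4.1.** *If an algorithm solves (1.1) at cost at most $Y$, then $\mathcal G(Y)\ge e^{-\sigma}\sqrt{\kappa-1}/200$. Conversely, if $\mathcal G(Y)\ge e^\sigma C_0\sqrt\kappa$ and $\omega_0\le\sqrt\epsilon/C_0$, then Algorithm 1, with a suitable budget, solves (1.1) at cost at most $C(Y+T\tau_0)$.*

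*Proof.* An algorithm of cost at most $Y$ respects the budget $N_\ell=\lfloor Y/\tau_\ell\rfloor$, so the first claim follows from Theorem 2.3.

For the second, put $\omega_{L+1}=1$, $\tau_{L+1}=0$ and $N_\ell=\lceil\omega_{\ell+1}Y/\tau_\ell+C_0T\rceil$. By (2.3), $G\ge e^{-\sigma}\mathcal G(Y)$, so Theorem 3.4 applies. Summation by parts bounds the cost by
$$\sum_\ell(\tau_\ell-\tau_{\ell+1})N_\ell\le(1+\sigma)Y+(C_0T+1)\tau_0.\qquad∎$$

**Theorem 4.2.** *Let $\omega_0=0$ and $\bar\tau=\prod_\ell\tau_\ell^{a_\ell}$. If $\sqrt\kappa\ge C\tau_0/\bar\tau$ for a large enough $C$, the optimal cost is within constant factors of*
$$\bar\tau\,\sqrt\kappa\,\log(1/\epsilon).$$
*All constants depend only on $\sigma$ and $\omega_{\max}$.*

*Proof.* The exponents sum to one, so
$$\frac{Y}{T\bar\tau}\le\mathcal G(Y)\le\frac{\tau_0+Y/T}{\bar\tau}. \tag{4.1}$$
Both bounds follow from Lemma 4.1, since the hypothesis on $\kappa$ absorbs the terms in $\tau_0$. ∎

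### 4.2 Continuously varying precision

Now let every tolerance $\omega\in(0,1)$ be available, at a finite, nonincreasing price $\tau(\omega)\ge1$. The next proof uses a number of levels that grows with $\kappa$, and so relies on the constants being independent of $L$.

**Theorem 4.3.** *Fix $\epsilon$ and $\tau$, and let $Y_*(\kappa)$ be the optimal cost. The implied constants below may depend on $\epsilon$ and $\tau$.*

*(i) If $\omega\log\tau(\omega)$ is bounded, then, as $\kappa\to\infty$,*
$$Y_*(\kappa)\asymp\sqrt\kappa\,\exp\Big(\frac1\pi\int_{1/\log\kappa}^1\log\tau(\omega)\,d\omega\Big). \tag{4.2}$$

*(ii) For every $\tau$, we have $Y_*(\kappa)=O(\sqrt\kappa)$ if and only if $\int_0^1\log\tau(\omega)\,d\omega<\infty$.*

*Proof.* (i) Let $\log\tau(\omega)\le\alpha/\omega$ with $\alpha>0$. Denote the exponent in (4.2) by $I$, and note that $0\le I=O(\log\log\kappa)$. Put
$$w_j=j^{-3}\quad(2\le j\le J),\qquad J=\Big\lfloor\Big(\frac{\log\kappa}{4\alpha}\Big)^{1/3}\Big\rfloor.$$
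Then $w_J\asymp1/\log\kappa$ and $\tau(w_J)\le\kappa^{1/4}$. These levels satisfy (2.1) with $\sigma=2$ and $\omega_{\max}=1/8$.

Let $u_j=\log\tau(w_j)\le\alpha j^3$ and $d_j=(\arcsin w_{j-1}-\arcsin w_j)/\pi=O(j^{-4})$. The sums
$$I^-=\sum_{j=3}^Jd_ju_{j-1},\qquad I^+=\sum_{j=3}^Jd_ju_j$$
enclose $\frac1\pi\int_{w_J}^{1/8}\log\tau\;d(\arcsin\omega)$. This integral equals $I+O(1)$, by the bound on $\log\tau$. Since $u_j$ is nondecreasing, summation by parts gives
$$I^+-I^-=O\Big(\sum_jj^{-4}(u_j-u_{j-1})\Big)=O\Big(J^{-4}u_J+\sum_jj^{-5}u_j\Big)=O(1).$$
Thus $I^\pm=I+O(1)$.

For the upper bound, use the levels $w_J,\dots,w_2$ at their true prices, and take $Y=MT\sqrt\kappa\,e^I$ with $M\ge1$. Since $w_J\log\kappa=O(1)$,
$$\log\mathcal G(Y)\ge\Big(1-\frac{\arcsin w_J}\pi\Big)\log\frac YT-I^+-u_2\ge\log\sqrt\kappa+\tfrac12\log M-O(1).$$
For a large constant $M$ and all large $\kappa$, Lemma 4.1 applies. It gives a cost $O(Y+\kappa^{1/4})=O(\sqrt\kappa\,e^I)$.

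For the lower bound, take any algorithm that solves (1.1) at cost at most $Y$. Round each tolerance it requests down to one of $0,w_J,\dots,w_2$. Give level $0$ the price $\tau(w_J)$, level $w_j$ the price $\tau(w_{j-1})$ for $j\ge3$, and level $w_2$ the price $1$. The algorithm still solves (1.1), and its cost has not increased. For these prices, $\bar\tau\ge e^{I^-}$. Lemma 4.1 and (4.1) therefore give
$$\kappa^{1/4}+Y/T\ge e^{I^--2}\sqrt{\kappa-1}/200,$$
which completes the proof of (4.2).

(ii) If the integral converges, then $\omega\log\tau(\omega)\le\int_0^1\log\tau$ by monotonicity, and (i) gives $Y_*=O(\sqrt\kappa)$.

If it diverges, let $\tilde\tau(\omega)=\min\{\tau(\omega),e^{1/\omega}\}$. The integral of $\log\tilde\tau$ also diverges. Otherwise $\omega\log\tilde\tau(\omega)\le\int_0^\omega\log\tilde\tau$ would tend to zero, forcing $\tilde\tau=\tau$ near zero. Applying (i) to the smaller price $\tilde\tau$ shows that $Y_*(\kappa)/\sqrt\kappa\to\infty$. ∎

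For fixed $\epsilon$, even the price $\exp(\omega^{-0.99})$ therefore allows a cost of order $\sqrt\kappa$. The price $\exp(1/\omega)$ raises the optimal cost to order $\sqrt\kappa\,(\log\kappa)^{1/\pi}$.

### 4.3 Comparison with inexact CG

Let $A$ be the tridiagonal matrix of order $n$ with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$, and let $b=e_1$. Its condition number is $\kappa\asymp n^2$. Scaling $A$ to have norm one does not affect (1.4).

Suppose that the errors happen to be zero, although each requested tolerance is paid for. CG then produces $r_j=-e_{j+1}$ and $p_j=e_1+\dots+e_{j+1}$, with
$$\|r_j\|_2=\|p_j\|_A=1,\qquad\|r_j\|_{A^{-1}}^2=n-j.$$
It needs at least $n/2$ steps to reach (1.2), while (1.4) forces $\sum_j\hat\omega_j\le\sqrt n/2$. At least $n/4$ tolerances are thus at most $2/\sqrt n$. However the inaccuracy budget is divided, the cost is at least $\frac n4\tau(2/\sqrt n)$. For fixed $\epsilon$, this gives the following orders.

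| Price $\tau(\omega)$ | Worst-case cost of CG under (1.4) | Optimal cost |
|---|---|---|
| $1+\log(1/\omega)$ | at least $\sqrt\kappa\log\kappa$ | $\sqrt\kappa$ |
| $\omega^{-t}$, $t>0$ | at least $\kappa^{1/2+t/4}$ | $\sqrt\kappa$ |
| $e^{1/\omega}$ | $\exp(\Omega(\kappa^{1/4}))$ | $\sqrt\kappa\,(\log\kappa)^{1/\pi}$ |

The first row corresponds to the continuous cost model of [1], with a fixed charge added for each product.

## 5 Conclusions

In the error model of [1], the value of a budget of inexact products is measured by the single quantity $G$. It must be at least of order $\sqrt\kappa$, and this suffices under the two conditions on the finest level in (3.11). In the form (2.8), the result identifies $\sum_j\omega^{(j)}/(T+j)$ as the amount of inaccuracy that must stay bounded if the complexity of exact CG is to be kept.

These are worst-case statements in unrestricted dimension. Algorithm 1 needs bounds on the spectrum, stores the history of each cycle, and assumes exact vector operations. Our constant $C_0$ is very large, and we make no claim of practical efficiency. The tolerances are relative to the energy norm and should not be identified with the unit roundoff of a floating-point format. It remains open whether a short recurrence can attain the same law with moderate constants, and what the sharp law is when the levels are so dense that $\sigma$ is unbounded.
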